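# FINITE LENGTH OF ERGODIC APPROXIMATIONS FOR NONEXPANSIVE MAPPINGS AND SYSTEMS OF SPLIT EQUILIBRIUM PROBLEMS IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Cesàro means of order $a>1$ of a bounded orbit of a nonexpansive mapping in a $d$-dimensional normed space form a path of finite length. The length is at most the diameter of the orbit times a constant depending only on $d$ and $a$. The same bound holds for the corresponding empirical measures in the Wasserstein distance. For an orbit of diameter one, the ordinary means have $O_d(\varepsilon^{-1}\log(1/\varepsilon))$ fluctuations of size $\varepsilon$ as $\varepsilon\to0$. The condition $a>1$, the logarithm and the finite dimension are all needed. As an application, we obtain a length bound for the averaged sweeps of the Ugwunnadi–Ali scheme with constant parameters, for consistent systems of split equilibrium problems on $\mathbb R^d$. The bound does not depend on the numbers of bifunctions and pseudocontractive mappings.

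## 1. Introduction and preliminaries

Let $E$ be a real normed space. A mapping $T$ from a subset of $E$ into $E$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ throughout its domain. We write $F(T)$ for its set of fixed points. In a Hilbert space, $T$ is *pseudocontractive* if $I-T$ is monotone, and *averaged* if $T=(1-c)I+cS$ with $S$ nonexpansive and $0<c<1$.

Let $C\subset H_1$ and $K\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces. We consider bifunctions $g:K\times K\to\mathbb R$ with the usual properties:

- (A1) $g$ vanishes on the diagonal;
- (A2) $g(x,y)+g(y,x)\le0$ for $x,y\in K$;
- (A3) $\limsup_{t\downarrow0}g(x+t(z-x),y)\le g(x,y)$ for $x,y,z\in K$;
- (A4) each $g(x,\cdot)$ is convex and lower semicontinuous.

Put $EP(g)=\{x\in K:g(x,y)\ge0\text{ for all }y\in K\}$. Take such bifunctions $g_1,\dots,g_M$, continuous pseudocontractive mappings $T_1,\dots,T_N:C\to C$, and a bounded linear operator $A:H_1\to H_2$. The associated system of split equilibrium problems has the solution set
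$$\Omega=\Big\{p\in\bigcap_{i=1}^NF(T_i):\ Ap\in\bigcap_{k=1}^MEP(g_k)\Big\}.$$

Ugwunnadi and Ali [14] studied a viscosity scheme for this problem. It applies in cyclic order the mappings
$$
\begin{aligned}
V_i&=\big(\beta I+(1-\beta)T_{i,r}\big)\,P_C\big(I+\lambda A^*(\mathfrak J-I)A\big),\\
S_{i,\alpha}&=\alpha\gamma f+\delta I+\big((1-\delta)I-\alpha\mu G\big)V_i .
\end{aligned}\tag{1.1}
$$
Here $T_{i,r}$ is a resolvent of $T_i$, $\mathfrak J=T^{g_M}_{s_M}\cdots T^{g_1}_{s_1}$ is a product of resolvents of the bifunctions, $f$ is a contraction, and $G$ is strongly monotone and Lipschitzian. In [14] the parameters vary, $\alpha$ tends to zero, and the conclusion sought is strong convergence.

One would like a quantitative form of convergence that is uniform in the data. There is no uniform rate for the distance to the limit, as the orbits $x_n=\theta^n$ with $\theta$ close to $1$ show. One can still ask for a bound on the *length* $\sum_n\|x_{n+1}-x_n\|$, which does not depend on how slowly the path is traversed.

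Such bounds are known for minimization problems. Manselli and Pucci [12] bounded the length of steepest descent curves of quasiconvex functions in $\mathbb R^d$. Daniilidis, David, Durand-Cartagena and Lemenant [6] treated all bounded *self-contracted* curves, along which the distance to any later point is nonincreasing. Stepanov and Teplitskaya [13] extended this to every finite-dimensional norm, and relaxed forms of self-contractedness were treated in [7, 9]. Böhm and Daniilidis [3] deduced finite length for the proximal gradient method, for averaged projections, and for alternating projections onto two sets.

These results do not cover monotone bifunctions or pseudocontractive mappings, whose orbits can rotate. Even for the resolvent of one bifunction in the plane, the length of an orbit is not bounded in terms of its diameter (Section 2.1).

The classical remedy for rotation is averaging. Baillon [1] proved that the arithmetic means of a bounded nonexpansive orbit in a Hilbert space converge weakly; for precompact trajectories see also Dafermos and Slemrod [5]. Kohlenbach [11] gave a quantitative form of Baillon's theorem in terms of metastability. For linear Hilbert space contractions, Jones, Ostrovskii and Rosenblatt [10] bounded sums of *squared* increments of the means. To our knowledge, no length bound was known for the means of a general nonlinear nonexpansive mapping, even in the Euclidean plane.

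In this paper we prove such a bound. If $\{x_n\}$ is a nonexpansive orbit of diameter $D<\infty$ in any $d$-dimensional normed space, then its Cesàro means $\sigma_n^a$ of order $a>1$ satisfy
$$\sum_{n\ge1}\|\sigma^a_n-\sigma^a_{n-1}\|\le c_{d,a}\,D .$$
No smoothness, potential or error bound is assumed, and the norm need not be strictly convex. Theorem 2.4 proves the stronger statement for empirical measures, together with a fluctuation bound of optimal order for $a=1$. Theorem 2.6 applies it to (1.1) with constant parameters and $H_1=\mathbb R^d$.

The main step is a recurrence theorem (Theorem 2.2): the distances by which an orbit fails to return at the dyadic time scales are summable. Throughout, $c_d$ and $c_{d,a}$ denote constants depending only on their subscripts. The values we obtain are very large, and we do not optimize them.

We now fix notation. Following Djafari Rouhani (see [8]), a sequence $\{x_n\}_{n\ge0}$ is *nonexpansive* if
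$$\|x_{m+1}-x_{n+1}\|\le\|x_m-x_n\|\qquad(m,n\ge0).\tag{1.2}$$
Every orbit of a nonexpansive self-mapping has this property.

Let $[x]$ be the unit mass at $x$. For a finite sum $\pi=\sum_tc_t[x_t]$ with $\sum_tc_t=0$, put
$$\|\pi\|_*=\sup\Big\{\sum_tc_t\varphi(x_t):\ \varphi\text{ is real and 1-Lipschitz on }\{x_n:n\ge0\}\Big\}.$$
For probability measures, $W(\nu,\nu')=\|\nu-\nu'\|_*$ is the 1-Wasserstein distance. For $a>0$ define
$$p^a_{n,t}=\binom{n-t+a-1}{n-t}\Big/\binom{n+a}{n},\qquad \sigma_n^a=\sum_{t=0}^np^a_{n,t}x_t,\qquad \nu_n^a=\sum_{t=0}^np^a_{n,t}[x_t].$$
We also write $\nu_n=\nu^1_{n-1}=\frac1n\sum_{t<n}[x_t]$. Testing with linear functionals gives
$$\|\sigma_m^a-\sigma_n^a\|\le W(\nu_m^a,\nu_n^a).\tag{1.3}$$
With $\nu^0_n=[x_n]$, Pascal's rule gives
$$\nu_n^a-\nu_{n-1}^a=\frac an\big(\nu_n^{a-1}-\nu_n^a\big)\qquad(a\ge1,\ n\ge1).\tag{1.4}$$
The same recursion holds for $\sigma^a_n$, so $\sigma_n^2$ can be updated with two additional stored vectors.

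The following three lemmas are standard.

**Lemma 1.1** ([4, 15]). *Let $r,s>0$, let $g$ satisfy* (A1)–(A4), *and let $T:C\to C$ be continuous and pseudocontractive. Define $T^g_sx$ to be the point $z\in K$ with*
$$g(z,y)+\tfrac1s\langle y-z,z-x\rangle\ge0\qquad(y\in K),$$
*and $T_rx$ to be the point $z\in C$ with*
$$\langle y-z,z-Tz\rangle+\tfrac1r\langle y-z,z-x\rangle\ge0\qquad(y\in C).$$
*Both mappings are everywhere defined, single-valued and firmly nonexpansive, hence averaged. Moreover $F(T_s^g)=EP(g)$ and $F(T_r)=F(T)$.*

**Lemma 1.2** (see [2]). *A finite composition of averaged self-mappings of a Hilbert space is averaged. If the factors have a common fixed point, the fixed points of the composition are exactly their common fixed points. The iterates of an averaged mapping that has a fixed point converge weakly to a fixed point.*

**Lemma 1.3** (comparison of volumes). *If $\dim E=d$, a ball of radius $r$ contains at most $(1+2r/\varepsilon)^d$ points with mutual distances at least $\varepsilon$. In particular, the unit sphere has an $\varepsilon$-net of at most $(1+2/\varepsilon)^d$ unit vectors.*

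We also need a variant of the known results on roughly self-contracted curves [7, 9], in which the hypothesis concerns single steps. The proof adapts Zolotov's argument [16], and we include it in full.

**Lemma 1.4.** *There are $L\ge1$ and $\vartheta\in(0,1/L)$, depending only on $d=\dim E$, with the following property. If $z_0,\dots,z_n\in E$ satisfy*
$$\|z_k-z_l\|\le\|z_{k-1}-z_l\|+\vartheta\|z_k-z_{k-1}\|\qquad(1\le k<l\le n),$$
*then $\sum_{k=1}^n\|z_k-z_{k-1}\|\le L\|z_n-z_0\|$.*

*Proof.* Put $m=2^{13^d}$, $c=1/(96m)$, $L=24c^{-m}$ and $\vartheta=1/(4mL)$. We use induction on $n$, the case $n\le1$ being clear. We may assume that consecutive points are distinct.

Reverse the order by setting $y_i=z_{n-i}$. For $h<i\le j$, sum the hypothesis along $y_i,\dots,y_j$ and apply the induction hypothesis to this shorter string. This gives
$$\|y_i-y_h\|\le\|y_j-y_h\|+\frac1{4m}\|y_j-y_i\|\qquad(h\le i\le j),\tag{1.5}$$
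the case $h=i$ being trivial. By the triangle inequality,
$$\|y_i-y_h\|\le2\|y_j-y_h\|\qquad(h\le i\le j).\tag{1.6}$$
In particular, all the points are distinct.

Call a subsequence $w_1,\dots,w_r$ of $\{y_i\}$ a *chain* if
$$\|w_q-w_h\|\le\|w_p-w_h\|+\tfrac12\|w_q-w_p\|\qquad(h<p<q).$$
We claim that $r\le m$. Partition the unit sphere into at most $13^d$ sets of diameter at most $1/3$, and colour each pair $h<p$ by the set containing the direction of $w_p-w_h$. If $(h,p)$ and $(p,q)$ had the same colour, then
$$\|w_q-w_h\|\ge\|w_p-w_h\|+\tfrac23\|w_q-w_p\|,$$
which is impossible. Thus the colour of $(p,q)$ occurs among the pairs ending at $q$, but not among those ending at $p$. Different indices therefore have different sets of incoming colours, and the claim follows.

We construct a chain ending at $y_i$ for each $i$, starting with $(y_0)$. Let $(w_1,\dots,w_r)$ end at $y_i$, and put $y=y_{i+1}$. Take the largest $p\in\{2,\dots,r+1\}$ for which $(w_1,\dots,w_{p-1},y)$ is a chain, and let this be the next chain. Extend every chain to $m$ entries by repeating its last entry, and assign to it the number
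$$\Phi=\sum_{1\le h<q\le m}c^q\|w_q-w_h\|.$$
Passing to the next chain replaces the entries $w_p,\dots,w_m$ by $y$. Put $e=\|y-w_p\|$.

The terms with $q<p$ do not change. For $q=p$, each difference $\|y-w_h\|-\|w_p-w_h\|$ is at least $-e/(4m)$, by (1.5). One of these differences is at least $e/2$: if $p=r+1$, take $h=r$, and if $p\le r$, use the maximality of $p$. So these terms gain at least $c^pe/4$ in total.

By (1.6), every replaced entry moves by at most $3e$. The terms with $q>p$ therefore lose at most $6me\sum_{q>p}c^q\le c^pe/8$. Since $w_m=y_i$, we also have $\|y_{i+1}-y_i\|\le3e$. Hence $\Phi$ increases by at least $\|y_{i+1}-y_i\|/L$.

Initially $\Phi=0$. By (1.6), its final value is at most $8mc^2\|y_n-y_0\|\le\|y_n-y_0\|$. This completes the induction. $\square$

## 2. Main results

From now on $\dim E=d$. For a unit vector $\xi$, define
$$\phi_\xi(y)=\sup_{r\ge0}\big(r-3\|y-r\xi\|\big).$$
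This function measures how far $y$ reaches into a cone around $\xi$. It is positively homogeneous and 3-Lipschitz, with $\phi_\xi(0)=0$ and $\phi_\xi(y)\le\|y\|$.

**Lemma 2.1.** *Let $v\ne0$ and $\big\|v/\|v\|-\xi\big\|\le1/16$. Then*

(i) $\phi_\xi(v)\ge\frac{13}{16}\|v\|$;

(ii) *if $\|y\|\le\|y-v\|+\frac1{16}\|v\|$, then $\phi_\xi(y)\le\frac9{16}\|v\|$.*

*Proof.* We may assume $\|v\|=1$. Taking $r=1$ gives (i).

In (ii) we have $\|y\|\le\|y-\xi\|+1/8$. Fix $r\ge0$ and put $e=\|y-r\xi\|$, so that $r-e\le\|y\|$. If $r\le1$, then $r-e\le e+1-r+1/8$, and hence $r-e\le9/16$. If $r>1$, then
$$\|y-\xi\|\le(1-1/r)\|y\|+e/r,$$
so $\|y\|\le e+r/8$ and $r\le16e/7$. In both cases $r-3e\le9/16$. $\square$

**Theorem 2.2.** *Let $\{x_n\}$ be a nonexpansive sequence of diameter $D<\infty$ in a $d$-dimensional normed space. Put*
$$b_j=\min\big\{\|x_{2^{j+1}+u}-x_{2^{j+1}}\|:\ 2^j\le u\le2^{j+1}\big\}\qquad(j\ge0).$$
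*Then $\sum_{j\ge0}b_j\le c_dD$.*

The proof first extracts a subsequence of finite length, which records the motion that the orbit never undoes. Motion that the orbit does undo can repeat at a given size only if earlier motion of that size collapses. We charge these collapses to the length of the subsequence.

*Proof.* Write $\Delta(t,u)=\|x_{t+u}-x_t\|$. By (1.2), $\Delta$ is nonincreasing in $t$ and subadditive in $u$. Choose $u_j\in[2^j,2^{j+1}]$ attaining $b_j$. Then
$$\Delta(t,u_j)\le b_j\qquad(t\ge2^{j+1}).\tag{2.1}$$
If $i\le j-2$, then either $u_j-u_i$ or $2(u_j-u_i)$ lies in $[2^j,2^{j+1}]$. Consequently
$$\Delta(t,u_j-u_i)\ge b_j/2\qquad(i\le j-2,\ t\le2^{j+1}).\tag{2.2}$$

**Step 1. A subsequence of finite length.** Put $t_0=0$ and $j_0=-1$. Given $t_k$ and $j_k$, let $j_{k+1}$ be the least $j>j_k$ such that
$$b_j<\vartheta\,\Delta(t_k,u_j),$$
and set $t_{k+1}=t_k+u_{j_{k+1}}$. If there is no such $j$, stop and put $j_{k+1}=\infty$. Write
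$$z_k=x_{t_k},\qquad e_k=\|z_k-z_{k-1}\|>0,\qquad \ell_k=e_1+\dots+e_k,\qquad\ell_0=0.$$
By construction, $t_k<2^{j_k+2}$, and $b_{j_k}<\vartheta e_k$ for $k\ge1$.

Let $1\le k<l$ and $u=u_{j_k}$. Since $t_l\ge u_{j_{k+1}}\ge2^{j_k+1}$, (1.2) and (2.1) give
$$\|z_k-z_l\|\le\|x_{t_{k-1}+u}-x_{t_l+u}\|+\Delta(t_l,u)\le\|z_{k-1}-z_l\|+\vartheta e_k .$$
Lemma 1.4 now yields
$$\ell_*:=\sup_k\ell_k\le LD,\qquad\sum_{k\ge1}b_{j_k}\le D.\tag{2.3}$$

**Step 2. The unselected indices.** Call $\{j:j_k<j<j_{k+1}\}$ the *$k$-th block*. For $j$ in this block,
$$\Delta(t,u_j)\le b_j/\vartheta\qquad(t\ge t_k).\tag{2.4}$$
Discard the indices with $b_j=0$. Say that an unselected index $j$ has *level* $\varepsilon\in\{2^n:n\in\mathbb Z\}$ if $\varepsilon\le b_j<2\varepsilon$. All levels are at most $D$. Put
$$Q=2\big\lfloor(1+256/\vartheta)^d\big\rfloor+2.$$

Consider any $Q$ indices of level $\varepsilon$, the largest of which lies in block $k'$. By (2.4), the corresponding points $x_{t_{k'}+u_j}$ lie within $2\varepsilon/\vartheta$ of $z_{k'}$. Apply Lemma 1.3 to every second one of them. We find two of the indices, $i\le j-2$, such that
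$$\Delta(t_{k'}+u_i,\ u_j-u_i)\le\varepsilon/64.\tag{2.5}$$
If all $Q$ indices lay in block $k'$, we would have $t_{k'}+u_i<2^{i+2}\le2^j$, and (2.5) would contradict (2.2). Thus *each block contains fewer than $Q$ indices of each level*.

It follows that the last block, if there is one, contributes at most $4QD$ to $\sum b_j$. In any other block $k$, the indices of levels $\varepsilon\le128e_{k+1}$ contribute at most $512Qe_{k+1}$. By (2.3), these contributions total at most $512QLD$.

Call the remaining indices *recurrent*. A recurrent index lies in a block $k$ that is not the last, and its level satisfies
$$e_{k+1}<\varepsilon/128.\tag{2.6}$$
List the recurrent indices of level $\varepsilon$ in increasing order and cut the list into consecutive groups of $Q$. At most one group of each level is incomplete, so the incomplete groups contribute at most $4QD$. Let $n_\varepsilon$ be the number of complete groups of level $\varepsilon$. Each contributes at most $2Q\varepsilon$, so it remains to prove
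$$\sum_\varepsilon\varepsilon\,n_\varepsilon\le c_dD.\tag{2.7}$$

**Step 3. The reach of the orbit in a given direction.** Fix a $1/16$-net $\Xi$ of the unit sphere with $|\Xi|\le33^d$. For $\xi\in\Xi$, put
$$\rho_\xi(k)=\sup_{t\ge t_k}\phi_\xi(x_t-z_k)\in[0,D].$$
For $k\le l$, the shift $t\mapsto t+t_l-t_k$ maps $\{t\ge t_k\}$ onto $\{t\ge t_l\}$. It moves each $x_t$ by at most $\|z_l-z_k\|\le\ell_l-\ell_k$. Since $\phi_\xi$ is 3-Lipschitz, we obtain
$$|\rho_\xi(k)-\rho_\xi(l)|\le6(\ell_l-\ell_k)\tag{2.8}$$
and
$$\rho_\xi(k)\le\sup_{t\ge t_l}\phi_\xi(x_t-z_k)+3(\ell_l-\ell_k).\tag{2.9}$$
Define a step function on $[0,\ell_*)$ by $R_\xi(s)=\rho_\xi(l)$ for $\ell_l\le s<\ell_{l+1}$. Put
$$\Psi_{\xi,\varepsilon}(s)=\begin{cases}1/R_\xi(s),&\text{if }\varepsilon\le5R_\xi(s),\\0,&\text{otherwise.}\end{cases}$$
Because $\varepsilon$ runs over powers of two,
$$\sum_\varepsilon\varepsilon\,\Psi_{\xi,\varepsilon}(s)\le10.\tag{2.10}$$

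**Step 4. The cost of a complete group.** Fix a complete group of level $\varepsilon$. Let $k'$ be the block of its largest index, and choose $i,j$ in the group as in (2.5). Let $k\le k'$ be the block of $j$, and put
$$w=u_j-u_i,\qquad v=x_{t_k+w}-z_k,\qquad u=u_{j_{k+1}} .$$
Since $t_k<2^{j+1}$, (2.2) gives $\|v\|\ge\varepsilon/2$. Also $u\ge2^{j+1}\ge w$.

Let $t\ge t_{k'+1}$. Then $t\ge t_{k'}+u_i$, so (2.5) gives $\Delta(t+u-w,w)\le\varepsilon/64$. Moreover $\Delta(t,u)\le\Delta(t_k,u)=e_{k+1}$. Using (1.2) and (2.6), we get
$$
\begin{aligned}
\|x_t-z_k\|&\le\Delta(t,u)+\Delta(t+u-w,w)+\|x_{t+u-w}-x_{t_k+u}\|+\Delta(t_k,u)\\
&\le\|x_t-x_{t_k+w}\|+\varepsilon/32\\
&\le\|(x_t-z_k)-v\|+\|v\|/16 .
\end{aligned}
$$
Choose $\xi\in\Xi$ within $1/16$ of $v/\|v\|$, and write $\rho=\rho_\xi(k)$. Lemma 2.1 gives
$$\rho\ge\tfrac{13}{16}\|v\|\ge\tfrac{13}{32}\varepsilon,\qquad\sup_{t\ge t_{k'+1}}\phi_\xi(x_t-z_k)\le\tfrac9{16}\|v\|\le\tfrac34\rho .$$
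By (2.9), $\ell_{k'+1}-\ell_k\ge\rho/12$. By (2.8), on $[\ell_k,\ell_k+\rho/12)$ we have $\rho/2\le R_\xi\le3\rho/2$, and in particular $\varepsilon\le5R_\xi$. Therefore
$$\int_{\ell_k}^{\ell_{k'+1}}\Psi_{\xi,\varepsilon}(s)\,ds\ge\frac1{18}.\tag{2.11}$$

**Step 5. Summation.** By Step 2, the first and last indices of a complete group lie in different blocks. Hence two complete groups of the same level that are not consecutive span disjoint ranges of blocks. So, for fixed $\varepsilon$, no point belongs to more than two of the intervals $[\ell_k,\ell_{k'+1})$ in (2.11). Thus
$$n_\varepsilon\le36\sum_{\xi\in\Xi}\int_0^{\ell_*}\Psi_{\xi,\varepsilon}(s)\,ds .$$
Multiply by $\varepsilon$ and sum. By (2.10) and (2.3),
$$\sum_\varepsilon\varepsilon\,n_\varepsilon\le360\cdot33^dLD .$$
This is (2.7). $\square$

To pass from returns to averages, put
$$h_q=2^{-q}\Big\|\sum_{0\le t<2^q}[x_t]-\sum_{2^q\le t<2^{q+1}}[x_t]\Big\|_*=2W(\nu_{2^q},\nu_{2^{q+1}}).$$
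Clearly $h_q\le D$. For an interval of integers $I\subset[0,2^{j+1})$, write
$$\Sigma_j(I)=\sum_{t\in I}[x_t]-|I|\,\nu_{2^{j+1}}.$$

**Lemma 2.3.** *Under the assumptions of Theorem 2.2,*
$$\|\Sigma_j(I)\|_*\le\sum_{q=0}^j\min\{|I|,2^q\}\,h_q\tag{2.12}$$
*for every such interval, and*
$$\sum_{q\ge0}h_q\le c_dD.\tag{2.13}$$

*Proof.* By (1.2), $x_t\mapsto x_{t+1}$ is a well-defined nonexpansive self-mapping of $\{x_n:n\ge0\}$. So shifting all indices forward does not increase $\|\cdot\|_*$.

Let $\psi$ be the Haar function of a dyadic interval of length $2^{q+1}$. It equals $1$ on the first half, $-1$ on the second half and $0$ elsewhere. By the preceding remark, $\|\sum_t\psi(t)[x_t]\|_*\le2^qh_q$.

Expand $\mathbf 1_I-2^{-j-1}|I|$ in the Haar functions on $[0,2^{j+1})$. For each $q\le j$, at most two coefficients are nonzero. Each has modulus at most $2^{-q-1}\min\{|I|,2^q\}$. This proves (2.12).

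Now let $j\ge7$, and let $U$ be the largest multiple of $u_{j-7}$ not exceeding $2^j$. Then $U\le128u_{j-7}$ and $2^j-U<2^{j-6}$. By (2.1) and subadditivity,
$$\Delta(t,U)\le128\,b_{j-7}\qquad(t\ge2^{j-6}).$$
Translation by $U$ maps $[2^{j-6},2^j)$ into $[2^j,2^{j+1})$. In the sum defining $h_j$, pair each $t\in[2^{j-6},2^j)$ with $t+U$. The unpaired indices form the intervals
$$I_1=[0,2^{j-6}),\qquad I_2=[2^j,2^{j-6}+U),\qquad I_3=[2^j+U,2^{j+1}).$$
Since $|I_2|+|I_3|=|I_1|=2^{j-6}$, their contribution is $\Sigma_j(I_1)-\Sigma_j(I_2)-\Sigma_j(I_3)$. Hence (2.12) gives
$$h_j\le128\,b_{j-7}+3\sum_{q=0}^j\min\{2^{-6},2^{q-j}\}\,h_q .$$
As $\sum_{k\ge0}\min\{2^{-6},2^{-k}\}=1/8$, summation over $j\le n$ yields
$$\sum_{j\le n}h_j\le7D+128\sum_{j\ge0}b_j+\frac38\sum_{q\le n}h_q .$$
Now (2.13) follows from Theorem 2.2. $\square$

We can now prove the main theorem. A sequence $\{y_n\}$ in a metric space has *$k$ fluctuations of size $\varepsilon$* if there are indices $n_1<m_1\le n_2<\dots\le n_k<m_k$ such that each pair $y_{n_i},y_{m_i}$ is at distance at least $\varepsilon$.

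**Theorem 2.4.** *Let $\{x_n\}$ be a nonexpansive sequence of diameter $D<\infty$ in a $d$-dimensional normed space.*

(i) *For every $a>0$,*
$$\sum_{j\ge0}\ \max_{2^j\le m,n\le2^{j+1}}W(\nu_m^a,\nu_n^a)\le c_{d,a}D .$$

(ii) *For every $a>1$,*
$$\sum_{n\ge1}\|\sigma_n^a-\sigma_{n-1}^a\|\le\sum_{n\ge1}W(\nu_n^a,\nu_{n-1}^a)\le c_{d,a}D .$$

(iii) *For $0<\varepsilon\le D$, the measures $\nu_n$, and hence the arithmetic means $\sigma_n^1$, have at most*
$$c_d\,\frac D\varepsilon\,\log\frac{2D}\varepsilon$$
*fluctuations of size $\varepsilon$.*

*Proof.* Let $a>0$ and $2^j\le n<2^{j+1}$. The weights $p^a_{n,t}$ are monotone in $t\in[0,n]$. So the sets $I_y=\{t:p^a_{n,t}>y\}$ are intervals, and
$$\nu_n^a-\nu_{2^{j+1}}=\int_0^\infty\Sigma_j(I_y)\,dy .$$
For $1\le k\le n$, the integral $\int_0^\infty\min\{|I_y|,k\}\,dy$ is the sum of the $k$ largest weights. If $a\ge1$, this sum is at most $ka/(n+a)$. If $a<1$, it equals
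$$\prod_{i=k}^n\frac i{i+a}\le\prod_{i=k}^n\Big(1+\frac1i\Big)^{-a}=\Big(\frac k{n+1}\Big)^a .$$
Thus (2.12) gives
$$W(\nu_n^a,\nu_{2^{j+1}})\le\Theta_j^a:=\max\{a,1\}\sum_{q=0}^j2^{(q-j)\min\{a,1\}}h_q .\tag{2.14}$$
By (2.13), $\sum_j\Theta_j^a\le c_{d,a}D$.

(i) For $n=2^{j+1}$, (2.14) with $j+1$ in place of $j$ gives $W(\nu_n^a,\nu_{2^{j+1}})\le\Theta^a_{j+1}+h_{j+1}/2$. So the $j$-th maximum is at most $2\Theta_j^a+2\Theta_{j+1}^a+h_{j+1}$, and (i) follows by summation.

(ii) By (1.4) and (2.14),
$$W(\nu_n^a,\nu_{n-1}^a)\le\frac an\big(\Theta_j^{a-1}+\Theta_j^a\big)\qquad(2^j\le n<2^{j+1}).$$
The sum of $1/n$ over this range is at most $1$. Summing over $j$ and using (1.3) proves (ii).

(iii) Put $\bar h=\sum_qh_q$. For $2^j\le n<m\le2^{j+1}$ we have
$$\nu_m-\nu_n=\frac1m\Sigma_j([n,m))-\frac{m-n}{mn}\Sigma_j([0,n)).$$
Since $(m-n)2^{q-j}\le\min\{m-n,2^q\}$ for $q\le j$, (2.12) gives
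$$W(\nu_m,\nu_n)\le2^{1-j}\sum_{q=0}^j\min\{m-n,2^q\}\,h_q\le2\Theta_j^1 .\tag{2.15}$$

Take any family of fluctuations of size $\varepsilon$. Consider first those whose interval $[n_i,m_i]$ has a power of two in its interior, and split these intervals at the powers of two. Each $[2^j,2^{j+1}]$ contains at most two of the pieces. By (2.15), the number of such fluctuations is at most $4\sum_j\Theta_j^1/\varepsilon\le8\bar h/\varepsilon$.

Every other fluctuation $[n,m]$ lies in some $[2^j,2^{j+1}]$. Let $k_0$ be the least positive integer with $2^{k_0}\ge4\bar h/\varepsilon$. The terms with $q\le j-k_0$ contribute at most $\varepsilon/2$ to the middle expression in (2.15). Therefore
$$\frac\varepsilon2\le2^{1-j}(m-n)\sum_{j-k_0<q\le j}h_q .$$
For fixed $j$, the differences $m-n$ add up to at most $2^j$. Summing over $j$ shows that there are at most $4k_0\bar h/\varepsilon$ fluctuations of this kind.

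The total is at most $(8+4k_0)\bar h/\varepsilon$, and (2.13) completes the proof. $\square$

The constants do not depend on the unit of time, so the theorem also applies to evolution equations.

**Corollary 2.5.** *Let $x:[0,\infty)\to E$ be continuous, with range of diameter $D<\infty$, where $\dim E=d$. Suppose that $\|x(t+h)-x(s+h)\|\le\|x(t)-x(s)\|$ for all $s,t,h\ge0$. Then the curve*
$$\bar x(t)=\frac2{t^2}\int_0^t(t-s)\,x(s)\,ds\qquad(t>0)$$
*has length at most $c_dD$. In particular, this holds for every bounded solution on $[0,\infty)$ of $x'=Tx-x$ in Euclidean $\mathbb R^d$, where $T$ is continuous and pseudocontractive.*

*Proof.* Apply Theorem 2.4(ii) with $a=2$ to $x_n=x(nh)$. For each $t>0$, the Riemann sums $\sigma^2_{\lfloor t/h\rfloor}$ tend to $\bar x(t)$ as $h\downarrow0$. Hence every polygon inscribed in $\bar x$ has length at most $c_dD$.

In the last assertion, the monotonicity of $I-T$ shows that $\|x(t+h)-x(s+h)\|^2$ has nonpositive derivative in $h$. $\square$

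We return to the system of split equilibrium problems. Only $H_1$ has to be finite-dimensional.

**Theorem 2.6.** *Let $H_1=\mathbb R^d$, let $H_2$ be any real Hilbert space, and let $C$, $K$, $T_i$, $g_k$, $A$ be as in Section 1, with $\Omega\ne\emptyset$. Let $G:H_1\to H_1$ be $\eta$-strongly monotone and $\kappa$-Lipschitzian, and let $f:H_1\to H_1$ be $\theta$-Lipschitzian. Fix constants $r,s_1,\dots,s_M,\lambda,\gamma>0$, $\beta,\delta\in(0,1)$ and $0<\mu<2\eta/\kappa^2$ such that*
$$\lambda\|A\|^2<1,\qquad\chi:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}-\gamma\theta>0 .$$
*For a constant $\alpha\in[0,1-\delta]$ and $x_0\in H_1$, let*
$$x_{n+1}=S_{N,\alpha}\cdots S_{1,\alpha}x_n,$$
*with $S_{i,\alpha}$ as in* (1.1). *Let $\sigma_n^2$ be the second-order Cesàro means of $\{x_n\}$.*

(i) *If $\alpha=0$, then $\sigma_n^2$ converges to a point of $\Omega$, and*
$$\sum_{n\ge1}\|\sigma_n^2-\sigma_{n-1}^2\|\le c_d\operatorname{dist}(x_0,\Omega).$$

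(ii) *If $\alpha>0$, then $\sigma_n^2$ converges to a point $p_\alpha$ independent of $x_0$, and for every $p\in\Omega$,*
$$\sum_{n\ge1}\|\sigma_n^2-\sigma_{n-1}^2\|\le c_d\max\Big\{\|x_0-p\|,\ \frac{\|\gamma f(p)-\mu Gp\|}{\chi}\Big\}.$$
*As $\alpha\downarrow0$, the points $p_\alpha$ converge to the unique $p^*\in\Omega$ satisfying*
$$\langle\gamma f(p^*)-\mu Gp^*,\ q-p^*\rangle\le0\qquad(q\in\Omega).\tag{2.16}$$

*Proof.* By Lemmas 1.1 and 1.2, $\mathfrak J$ is nonexpansive and $F(\mathfrak J)=\bigcap_kEP(g_k)$. Put $Z=A^*(I-\mathfrak J)A$. Then
$$\langle Zx-Zy,x-y\rangle\ge\tfrac12\|(I-\mathfrak J)Ax-(I-\mathfrak J)Ay\|^2 .$$
It follows that $I-\lambda'Z$ is nonexpansive whenever $\lambda'>0$ and $\lambda'\|A\|^2\le1$. Hence $I-\lambda Z$ is averaged. Taking $y\in\Omega$ shows that its fixed point set is $A^{-1}(F(\mathfrak J))$.

By Lemma 1.2, each $V_i$ is averaged, and $S_0=S_{N,0}\cdots S_{1,0}$ is averaged with $F(S_0)=\Omega$. For $\alpha=0$, the orbit therefore converges to a point of $\Omega$ and has diameter at most $2\operatorname{dist}(x_0,\Omega)$. Its Cesàro means have the same limit, and Theorem 2.4(ii) gives (i).

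Let $\alpha>0$. Expanding the square shows that $I-\mu G$ has Lipschitz constant at most $\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. Since
$$(1-\delta)I-\alpha\mu G=(1-\delta-\alpha)I+\alpha(I-\mu G),$$
each $S_{i,\alpha}$ is a $(1-\alpha\chi)$-contraction. So $x_n$ and $\sigma_n^2$ converge to the unique fixed point $p_\alpha$ of the product.

For $p\in\Omega$ we have $S_{i,\alpha}p-p=\alpha(\gamma f(p)-\mu Gp)$. Hence every $S_{i,\alpha}$ preserves the closed ball about $p$ whose radius is the maximum in (ii). Theorem 2.4(ii) gives the length bound.

This ball does not depend on $\alpha$ and contains every $p_\alpha$. Let $\hat p$ be the limit of $p_\alpha$ along a sequence $\alpha\downarrow0$. The mappings $S_{i,\alpha}=S_{i,0}+\alpha(\gamma f-\mu GV_i)$ tend to $S_{i,0}$ uniformly on bounded sets, so $\hat p\in F(S_0)=\Omega$.

Put $y_0=p_\alpha$ and $y_i=S_{i,\alpha}y_{i-1}$. Then $y_N=y_0$, and each $y_i$ tends to $\hat p$ along the chosen sequence. For $q\in\Omega$,
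$$\|y_i-q\|^2\le\|y_{i-1}-q\|^2+2\alpha\langle\gamma f(y_{i-1})-\mu GV_iy_{i-1},\ y_i-q\rangle .$$
Sum over $i$, divide by $2\alpha$ and pass to the limit. This shows that $\hat p$ satisfies (2.16). The solution of (2.16) is unique, because $\mu G-\gamma f$ is $\chi$-strongly monotone. Thus $p_\alpha\to p^*$. $\square$

The bound in (ii) is uniform in $\alpha$, but $\alpha$ is fixed along each orbit. We make no claim about the length when the parameters vary with $n$.

### 2.1. Examples

The following examples show that the restrictions in Theorem 2.4 are needed.

**(a) Averaging and the logarithm are needed for a single equilibrium problem.** Identify $\mathbb R^2$ with $\mathbb C$, and let $g(x,y)=\omega\langle ix,y-x\rangle$ with $\omega>0$. This bifunction satisfies (A1)–(A4), and $T_1^g$ is multiplication by $\zeta=(1+i\omega)^{-1}$. The orbit $x_n=\zeta^n$ has diameter between $1$ and $2$, while
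$$\sum_{n\ge0}|x_{n+1}-x_n|=\frac{\omega}{\sqrt{1+\omega^2}-1}\ge\frac2\omega .$$
In contrast, Theorem 2.4 bounds the length of $\{\sigma_n^2\}$ independently of $\omega$.

For $s>0$ and $n=\lfloor s/\omega\rfloor$, the arithmetic means satisfy
$$|\sigma^1_{n-1}|=\Big|\frac{1-\zeta^n}{n(1-\zeta)}\Big|\longrightarrow\frac{2|\sin(s/2)|}s\qquad(\omega\downarrow0).$$
On $[2k\pi,(2k+1)\pi]$, $k\ge1$, the limit passes continuously from $0$ to $2/((2k+1)\pi)$. Count its successive increments of size $2\varepsilon$. For each $\varepsilon>0$ and all sufficiently small $\omega$, the means then have at least
$$\sum_{k\ge1}\Big\lfloor\frac1{(2k+1)\pi\varepsilon}\Big\rfloor$$
fluctuations of size $\varepsilon$. This sum is asymptotic to $(2\pi\varepsilon)^{-1}\log(1/\varepsilon)$ as $\varepsilon\downarrow0$. So the order in Theorem 2.4(iii) is optimal for $d\ge2$.

**(b) Part (ii) fails for $a=1$.** For $x_n=(-1)^n$ in $\mathbb R$, the mean $\sigma_n^1$ equals $1/(n+1)$ for even $n$ and $0$ for odd $n$. This path has infinite length.

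**(c) Finite dimension is needed.** Fix $a>0$. In $\ell^2$, consider the orbit $x_n=(\theta_k^n/k)_{k\ge1}$ of a diagonal operator with $0<\theta_k<1$. Put $n_0=1$ and choose $\theta_k$ and $n_k$ inductively. First take $\theta_k$ with $\theta_k^{\,n_{k-1}}\ge3/4$. Then take $n_k>n_{k-1}$ with $\sum_tp^a_{n_k,t}\theta_k^t\le1/4$. The $k$-th coordinate shows that
$$\|\sigma^a_{n_k}-\sigma^a_{n_{k-1}}\|\ge\frac1{2k},$$
so the means have infinite length.

The same construction in $\mathbb R^d$, with all initial coordinates equal to $d^{-1/2}$, shows that the constant in Theorem 2.4(ii) is at least $\sqrt d/2$.
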